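# Extreme Conditional Quantiles with Functional Covariate: Polynomial Rates under Analytic Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel estimators of extreme conditional quantiles with a functional covariate are asymptotically normal for short, light and heavy tails, but their rate can be as slow as a power of $\log n$. We extend this limit theorem to signed weights and construct weights that give a polynomial rate. We assume that the conditional hazard rate is analytic in the covariate uniformly in the tail, that the tail satisfies a second order condition of order $\rho$, and that the curves have smoothness $s$. The first assumption makes the right endpoint locally constant. Asymptotic normality then holds at almost every curve, at rate $n^{-\kappa+o(1)}$, for any $\kappa<(2+1/s+1/\rho)^{-1}$. No small ball, density or moment condition is placed on the covariate. For a family of Gaussian covariates that includes Brownian motion, no estimator improves this exponent, either for a nonzero tail index or for the extreme quantile of a light or heavy tail.

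**Keywords** Extreme conditional quantile, functional covariate, Pickands estimator, analytic dependence, optimal rate

**MR(2010) Subject Classification** 62G32, 62G08, 62G20

## 1 Introduction

The risk of a very large response $Y$ must often be judged from a whole curve $X$, such as a spectrum or a price path. The target is then the conditional quantile $q(\varphi_n|x)$, which is exceeded with a probability $\varphi_n$ of order $1/n$ or less. Estimating it requires both smoothing in an infinite dimensional space and extrapolation in the tail; see [5] for the latter.

Functional estimators for heavy tails were studied in [8, 9, 11]. For a tail index of arbitrary sign, [4] introduced kernel Pickands estimators with a finite dimensional covariate, and [10] treated more general weights. He, Cheng and Tong [13] proved the asymptotic normality of the estimators of [4] with a functional covariate. Recently, [2] used local linear smoothing in a heavy-tailed functional location–scale model, in which the tail index does not depend on the covariate.

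The theorem of [13] needs a ball that contains many curves and on which the conditional tail is almost constant. In the Brownian example of Section 3, this limits its rate to $(\log n)^{-1/2}$ and excludes the level $\varphi_n=1/n$. Under finite smoothness, slow rates are unavoidable even for the regression mean [19]. Faster rates for the mean are known under stronger smoothness. For supersmooth functionals, [15] obtained polynomial rates when the coordinates of the covariate decay exponentially. For holomorphic maps, [20] and [14] gave polynomial upper and lower bounds. These results do not concern conditional tails.

This paper has three results.

1. Theorem 2.1 extends the limit theorem of [13] to signed weights and a random intermediate level, and gives a consistent standard error.
2. Theorem 2.2, the main result, gives the same normal limit at rate $n^{-\kappa+o(1)}$ for any $\kappa<(2+1/s+1/\rho)^{-1}$. It assumes an analytic conditional hazard rate, a second order condition of order $\rho$, and curves of smoothness $s>0$. The law of the covariate is otherwise arbitrary and unknown. The level $\varphi_n$ may be as small as $\exp(-n^{\kappa'})$ with $\kappa'<\kappa$.
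3. Theorem 2.4 is a matching lower bound on the exponent for certain Gaussian covariates. For Brownian motion in $C[0,1]$ the exponent is $\rho/(4\rho+1)$.

Analyticity is not assumed in [13], and in our form it excludes a finite endpoint that moves with $x$. Theorem 2.2 holds at almost every $x$, and its tuning uses lower bounds for $s$ and $\rho$.

Several tools are borrowed. Polynomial approximation of holomorphic maps is in the spirit of [3]. Iterated removal of outlying integer vectors comes from [6]. We also use the recursive residuals of [1], determinant telescoping as in [17], and a leave-one-out symmetry as in [7]. The lower bound combines tail perturbations of the type in [12] with the Kahane–Salem–Zygmund bound for random multilinear forms [16]; see [18] for related constructions for Lipschitz maps.

## 2 Main Results

### 2.1 Notation and Assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, and let $\mu$ be the law of $X$. Fix a version $\bar F(y|x)$ of $\mathbb P(Y>y|X=x)$, with right endpoint $y^*(x)$. Put
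$$q(t|x)=\inf\{y:\bar F(y|x)\le t\},\qquad U_z(v)=\int_1^v u^{z-1}du,\qquad U'_z(v)=\int_1^v u^{z-1}\log u\,du .$$

Except in Theorem 2.1, $\mathcal F$ is a real Banach space with a normalized Schauder basis $(e_j)_{j\ge1}$. Its coordinate functionals $c_j$ are uniformly bounded. Write $\operatorname{lev}(j)=p$ if $2^{p-1}\le j<2^p$, and define
$$\Delta_pu=\sum_{\operatorname{lev}(j)=p}c_j(u)e_j,\qquad \|u\|_s=\sum_{p\ge1}2^{ps}\|\Delta_pu\|\ \ge\|u\|,\qquad \mathcal F_s=\{u:\|u\|_s<\infty\}.$$
The complexification $\mathcal F_{\mathbb C}$ has the norm $\|u+iv\|=\sup_\theta\|u\cos\theta+v\sin\theta\|$.

The first three assumptions refer to a given point $x$.

**(A1)** $F(\cdot|x)$ has a positive continuous density in a left neighbourhood of $y^*(x)$, and no atom at $y^*(x)$. The function $a(t|x)=-t\,\partial_tq(t|x)$ is regularly varying at $0$ with index $-\gamma(x)\in\mathbb R$.

**(A2)** $a(t|x)=c(x)t^{-\gamma(x)}(1+O(t^\rho))$ as $t\to0$, where $c(x)>0$ and $\rho>0$.

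**(A3)** There are $y_0<y^*(x)$ and $R,M>0$ such that
$$\bar F(y|u)=\exp\Big\{-\Lambda_0(u)-\int_{y_0}^y\lambda(v|u)dv\Big\},\qquad y_0\le y<y^*(x),\quad\|u-x\|<R,$$
with $\lambda(\cdot|x)>0$. The functions $\Lambda_0(w)$ and $\lambda(y|w)$ extend to the ball $\|w-x\|<R$ of $\mathcal F_{\mathbb C}$. The extensions are continuous in $(y,w)$, holomorphic in $w$, and satisfy $|\Lambda_0(w)|\le M$ and $|\lambda(y|w)|\le M\lambda(y|x)$.

**(A4)** $\|X\|_s<\infty$ almost surely, where $s>0$.

The von Mises condition used in [13] implies (A1); see [5, Corollary 1.1.10]. The constants in (A2) and (A3) may depend on $x$. Examples are given in Section 3.

We write $\gamma=\gamma(x)$ and
$$d(t,\tau|x)=\frac{q(t\tau|x)-q(\tau|x)}{a(\tau|x)}-U_\gamma(1/t).$$

### 2.2 Estimation

Let $W_1,\dots,W_n$ be real weights and let $\tau_n>0$ be a level. They may depend on the covariates and on auxiliary variables independent of the sample. Define
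$$\hat{\bar F}_n(y|x)=\sum_iW_i\mathbb I\{Y_i>y\},\qquad \hat q_n(t|x)=\sup\{y:\hat{\bar F}_n(y|x)>t\}.$$
Fix $K\ge3$, $r\in(0,1)$ and numbers $\omega_1,\dots,\omega_{K-2}$ with sum one. Put $l_k=r^{k-1}$ and $\hat q_k=\hat q_n(l_k\tau_n|x)$ for $1\le k\le K$. As in [4, 13], let
$$\hat\gamma_n=\frac1{\log r}\sum_{k=1}^{K-2}\omega_k\log\frac{\hat q_k-\hat q_{k+1}}{\hat q_{k+1}-\hat q_{k+2}},\qquad \hat a_n=\frac1{U_{\hat\gamma_n}(r)}\sum_{k=1}^{K-2}\omega_kr^{k\hat\gamma_n}(\hat q_k-\hat q_{k+1}),$$
$$\hat q^P_n(\varphi_n|x)=\hat q_1+\hat a_nU_{\hat\gamma_n}(\tau_n/\varphi_n).$$
We also put $\hat\delta_n^2=\tau_n^{-2}\sum_iW_i^2\mathbb I\{Y_i>\hat q_1\}$. An estimator takes an arbitrary value when its formula is undefined.

The weights of the main theorem depend on $s$ and on two exponents $b,\kappa>0$. They are built in three steps.

*Step 1: a window.* Fix a sequence $(z_j)$ that is dense in $(\mathcal F_s,\|\cdot\|_s)$, such as the finite rational combinations of the $e_j$. Let $\mathcal S_n$ consist of the windows $\{u:\|u-z_j\|_s\le1/i\}$ with $1\le i,j\le\log n$. Among those containing $x$, take the one with the largest $i$, and then the smallest $j$. Call its centre $z$. For $x\in\mathcal F_s$, this window exists for large $n$ and its radius tends to zero.

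*Step 2: polynomials.* Let $L=\lceil b\log_2n\rceil$. Let $\mathcal N$ be the set of multi-indices $\nu$ with $\langle\nu\rangle:=\sum_j\nu_j\operatorname{lev}(j)\le L$, and let $N=|\mathcal N|$. We use the rounded monomials
$$\Phi(u)=\Big(\Big\lfloor2^{L^2}\prod_jc_j(u-z)^{\nu_j}\Big\rfloor\Big)_{\nu\in\mathcal N}\in\mathbb Z^N .$$

*Step 3: deletion by leverage.* Put $X_0=x$, and let $I$ be the set of $i\in\{0,\dots,n\}$ with $X_i$ in the window. Form the hat matrix
$$H_{ij}=\Phi(X_i)'\Big(\sum_{k\in I}\Phi(X_k)\Phi(X_k)'\Big)^{+}\Phi(X_j),\qquad i,j\in I,$$
where $+$ denotes the Moore–Penrose inverse. Delete from $I$ the index with the largest leverage $H_{ii}$, recompute $H$, and repeat. Ties are broken by independent uniform marks attached to the indices. Stop when the next index to be deleted is $0$. With $h=H_{00}$ at that moment, set
$$W_i=\frac{H_{0i}}{1-h}\ \text{ for } i\in I\setminus\{0\},\qquad W_i=0\ \text{ otherwise},\qquad \tau_n=n^{2\kappa}\sum_iW_i^2. \tag{2.1}$$
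This stopping rule gives $\max_i|W_i|\le\sum_iW_i^2$, as for a plain average. That inequality is what allows a central limit theorem for an arbitrary design.

Finally, let $\mathbb N_*=\{\lfloor e^{\sqrt j}\rfloor:j\ge1\}$. If $n\notin\mathbb N_*$, we carry out the construction with the largest element of $\mathbb N_*$ below $n$, ignoring $o(n)$ observations. This serves only to turn bounds averaged over $x$ into statements for almost every $x$.

### 2.3 Asymptotic Results

Write $y_k=q(l_k\tau_n|x)$ for $1\le k\le K$, and $a_n=a(\tau_n|x)$. Define
$$G_n(y)=\sum_iW_i^2\bar F(y|X_i),\qquad B_n(y)=\sum_iW_i\bar F(y|X_i)-\bar F(y|x),\qquad \delta_n=\frac{G_n(y_1)^{1/2}}{\tau_n}.$$
Let $I_k(T)=\{y:|y-y_k|\le T\delta_na_n\}$. In the following conditions, all limits are in probability.

**(W1)** $\tau_n$, $\delta_n$, $\max_i|W_i|/(\tau_n\delta_n)$ and $\max_{i:W_i\ne0}\bar F(y_1|X_i)$ tend to $0$.

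**(W2)** For all $T>0$ and $k$, we have $G_n(y)/(\tau_n\delta_n)^2\to l_k$ and $B_n(y)/(\tau_n\delta_n)\to0$ uniformly on $I_k(T)$.

**(W3)** Either the weights are nonnegative, or $\sup_{y\ge y_1}|B_n(y)|/(\tau_n\delta_n)\to0$.

Let $\Psi$ be the map $(\hat q_1,\dots,\hat q_K)\mapsto(\hat\gamma_n,\hat a_n,\hat q_1)$, and let $J_\gamma$ be its Jacobian at $Q_\gamma=(U_\gamma(1/l_k))_k$. Put
$$C_\gamma=\big((l_kl_{k'})^{-\gamma}l_{k\wedge k'}^{-1}\big)_{k,k'},\qquad \mathcal C_\gamma=J_\gamma C_\gamma J_\gamma',\qquad \sigma^2(\gamma)=\mathbf d_\gamma'\mathcal C_\gamma\mathbf d_\gamma,$$
where $\mathbf d_\gamma=(1,-(\gamma\wedge0),(\gamma\wedge0)^2)'$. Direct substitution gives $\Psi(aQ_\gamma+y\mathbf 1)=(\gamma,a,y)$, so $J_\gamma$ has rank three. Hence $\sigma^2$ is positive and continuous.

**Theorem 2.1** *Let $\mathcal F$ be any measurable space. Assume* (A1) *and* (W1)–(W3).

(i) *We have $\hat\delta_n/\delta_n\xrightarrow{p}1$ and $\{(\hat q_k-y_k)/(\delta_na_n)\}_{k\le K}\xrightarrow{d}N(0,C_\gamma)$.*

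(ii) *If also $\max_k|d(l_k,\tau_n|x)|=o_P(\delta_n)$, then*
$$\delta_n^{-1}\Big(\hat\gamma_n-\gamma,\ \frac{\hat a_n}{a_n}-1,\ \frac{\hat q_1-y_1}{a_n}\Big)'\xrightarrow{d}N(0,\mathcal C_\gamma). \tag{2.2}$$

(iii) *Suppose further that $\tau_n/\varphi_n\xrightarrow{p}\infty$, $\delta_n\log(\tau_n/\varphi_n)\xrightarrow{p}0$ and $d(\varphi_n/\tau_n,\tau_n|x)=o_P(\delta_nU'_\gamma(\tau_n/\varphi_n))$. Then*
$$\frac{\hat q_n^P(\varphi_n|x)-q(\varphi_n|x)}{\delta_na_nU'_\gamma(\tau_n/\varphi_n)}\xrightarrow{d}N(0,\sigma^2(\gamma)), \tag{2.3}$$
*and the denominator may be replaced by $\hat\delta_n\hat a_nU'_{\hat\gamma_n}(\tau_n/\varphi_n)$.*

The proof is unchanged if $a(\cdot|x)$ is replaced by an asymptotically equivalent function.

To compare with [13], take its kernel weights, which are of order $1/(np_n)$ on a ball of probability $p_n$. Let $V_n$ be the relative oscillation of $\bar F(y|\cdot)$ on the ball, for $y$ near the $y_k$. The conditions of [13] are $n\tau_np_n\to\infty$ and $V_n=o((n\tau_np_n)^{-1/2})$. They imply (W1)–(W3), because
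$$G_n(y)=(1+O(V_n))\bar F(y|x)\sum_iW_i^2,\qquad |B_n(y)|\le V_n\bar F(y|x).$$
Thus Theorem 2.1 recovers Theorem 2.5 and Corollary 2.6 of [13], for the estimator without smoothing in $y$.

We now state the main result. Put
$$\kappa_*(s,\rho)=\Big(2+\frac1s+\frac1\rho\Big)^{-1}.$$

**Theorem 2.2** *Assume* (A4), *and use* (2.1) *with $0<\kappa/s<b<1-2\kappa$. Outside a $\mu$-null set, the following holds at every $x$ that satisfies* (A1) *and* (A3).

(i) *We have $\delta_n=n^{-\kappa+o_P(1)}$, and the conclusions of Theorem* 2.1(i) *hold.*

(ii) *If* (A2) *holds and $b<1-2\kappa-\kappa/\rho$, then* (2.2) *holds. So does* (2.3), *with either denominator, whenever $\varphi_n=O(1/n)$ and $\log(1/\varphi_n)=O(n^{\kappa'})$ for some $\kappa'<\kappa$.*

*A value of $b$ as in* (ii) *exists if and only if $\kappa<\kappa_*(s,\rho)$.*

**Corollary 2.3** *Under the conditions of Theorem* 2.2(ii), *the interval*
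$$\hat q_n^P(\varphi_n|x)\pm z_{1-\alpha/2}\,\sigma(\hat\gamma_n)\,\hat\delta_n\hat a_nU'_{\hat\gamma_n}(\tau_n/\varphi_n)$$
*has asymptotic coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile. For every $\varepsilon>0$, $\hat\gamma_n-\gamma=O_P(n^{-\kappa+\varepsilon})$. If $\gamma\ge0$ and $\varphi_n=n^{-p}$ with $p\ge1$, then also*
$$\bar F(\hat q_n^P(\varphi_n|x)|x)/\varphi_n-1=O_P(n^{-\kappa+\varepsilon}).$$

The next theorem is a converse. Like Theorem 2.2, it concerns one fixed distribution and almost every $x$.

**Theorem 2.4** *Let $\mathcal F=C[0,1]$ with the Faber–Schauder basis. Let the $c_j(X)$ be independent centred normal variables, with standard deviations $\sigma_j\asymp j^{-s_0}$ for $j\ge2$, where $s_0>0$. Let $\rho>0$, $\gamma_0\in\mathbb R$ and $\kappa>\kappa_*(s_0,\rho)$. Call a conditional law admissible if, at $\mu$-almost every $x$, it satisfies* (A1)–(A3) *with $\gamma(x)$ between $\gamma_0/2$ and $2\gamma_0$.*

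(i) *Let $\gamma_0\ne0$. For any estimators $\tilde\gamma_n$, there is an admissible law under which, for $\mu$-almost every $x$, the sequence $n^\kappa(\tilde\gamma_n(x)-\gamma(x))$ is not bounded in probability.*

(ii) *Let $0<\varphi_n\le1/n$. For any estimators $\tilde q_n$, there is an admissible law under which, for $\mu$-almost every $x$, the sequence $n^\kappa(\bar F(\tilde q_n(x)|x)/\varphi_n-1)$ is not bounded in probability.*

These covariates satisfy (A4) for all $s<s_0$, and Brownian motion is the case $s_0=1/2$. For them, $\kappa_*(s_0,\rho)$ is therefore the supremum of the attainable exponents in two problems: estimating the index when $\gamma\ne0$, and estimating $q(n^{-p}|x)$ when $\gamma\ge0$, with error measured by the exceedance probability. We do not claim that the quantile estimator is optimal when $\gamma<0$.

## 3 Examples

*Covariates.* For the Faber–Schauder basis of $C[0,1]$, at most two functions with the same value of $\operatorname{lev}(j)$ are nonzero at any point. Hence $\|\Delta_pu\|\le2\max_{\operatorname{lev}(j)=p}|c_j(u)|$. It follows that (A4) holds for all $s<s_0$ if the paths are almost surely Hölder of order $s_0\le1$. The same is true in Theorem 2.4, where $c_j(X)=O(j^{-s_0}\sqrt{\log j})$ almost surely. In a Hilbert space with an orthonormal basis, (A4) holds for all $s<s_0$ if $\mathbb Ec_j(X)^2=O(j^{-2s_0-1})$.

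*Conditional laws.* Suppose that the parameters of one of the following families extend holomorphically to a complex neighbourhood of $x$.

| Family | Hazard rate as $y\uparrow y^*$ | $\gamma$ | $\rho$ in (A2) |
|---|---|---|---|
| Pareto$(\alpha)$ | $\alpha/y$ | $1/\alpha$ | any |
| Fréchet$(\alpha)$ | $\sim\alpha/y$ | $1/\alpha$ | $1$ |
| Logistic$(m,\sigma)$ | $\sim1/\sigma$ | $0$ | $1$ |
| Beta$(\alpha_1,\alpha_2)$ | $\sim\alpha_2/(1-y)$ | $-1/\alpha_2$ | $1/\alpha_2$ |
| Normal$(m,\sigma^2)$ | $\sim y/\sigma^2$ | $0$ | (A2) fails |

These equivalences are uniform over small complex neighbourhoods of the parameters, so (A3) holds in every case. For the normal family, only part (i) of Theorem 2.2 applies.

*Comparison with the kernel method.* Let $X$ be Brownian motion, let $x\neq0$, and let $Y$ given $X=u$ be Pareto with $\alpha(u)=2+4\int_0^1u^2$. This is the index function used in the simulations of [13]. Use the uniform distance and a bandwidth $R_n$.

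The ball has probability $p_n\le Ce^{-c/R_n^2}$, so $np_n\to\infty$ forces $R_n\ge c(\log n)^{-1/2}$. Taking $u=(1+R_n/\|x\|)x$ gives $V_n\ge1-\tau_n^{cR_n}$. The conditions $V_n=o(\delta_n)$ and $\delta_n\log(\tau_n/\varphi_n)\to0$ of [13] therefore imply
$$\delta_n\sqrt{\log n}\to\infty,\qquad \log(1/\varphi_n)=o(\sqrt{\log n}).$$
In the same model, for any $\kappa<1/4$ and almost every $x$, Theorem 2.2 gives $\delta_n=n^{-\kappa+o_P(1)}$. It covers the levels from $1/n$ down to $\exp(-n^{\kappa'})$ with $\kappa'<\kappa$.

## 4 Proofs

We begin with six lemmas. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 4.1** *Under* (A1), $\bar F(q(t|x)+va(t|x)|x)=t\{1-v(1+o(1))\}$ *as $(t,v)\to(0,0)$.*

*Proof* By the definition of $a$,
$$q(ut|x)-q(t|x)=a(t|x)\int_u^1\frac{a(wt|x)}{a(t|x)}\frac{dw}w. \tag{4.1}$$
By the uniform convergence theorem for regularly varying functions, the integral is $(1-u)(1+o(1))$ as $(u,t)\to(1,0)$. It is continuous and strictly decreasing in $u$, so this relation can be inverted. □

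**Lemma 4.2** *Let $Y_i$ be independent, let $w_i$ be constants, and let $y'<y''\le\infty$. Put $S(y)=\sum_iw_i\mathbb I\{y<Y_i\le y''\}$. Then*
$$\mathbb E\sup_{y'\le y\le y''}|S(y)-\mathbb ES(y)|^2\le16\sum_iw_i^2\,\mathbb P(y'<Y_i\le y'').$$

*Proof* By symmetrization, the left side is at most $4\mathbb E\sup_y|\sum_i\epsilon_iw_i\mathbb I\{y<Y_i\le y''\}|^2$, where the $\epsilon_i$ are independent random signs. Given the $Y_i$, these sums are partial sums taken in decreasing order of $Y_i$. Doob's $L^2$ inequality gives the result. □

**Lemma 4.3** *We have $N\le2^{L(1+o(1))}$. Let $R\le1$, and let $g$ be holomorphic on $\{w\in\mathcal F_{\mathbb C}:\|w-z\|<R\}$, real at real points, with $|g|\le1$. Then there is $\beta\in\mathbb R^N$ such that*
$$\sup_{\|u-z\|_s<R}|g(u)-\beta'\Phi(u)|\le C(s,R)\,2^{-Ls}.$$

*Proof* For every $p>1$,
$$N\le2^{pL}\sum_\nu2^{-p\langle\nu\rangle}=2^{pL}\prod_j\big(1-2^{-p\operatorname{lev}(j)}\big)^{-1},$$
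and the product converges. This proves the first claim.

Let $t_\nu$ be the Taylor coefficients at $0$ of $(\zeta_j)_{j<2^L}\mapsto g(z+\sum_j\zeta_je_j)$. They are real. Since $\sum_j4^{-\operatorname{lev}(j)}=1/2$, Cauchy's inequality on the polydisc $|\zeta_j|\le R4^{-\operatorname{lev}(j)}$ gives $|t_\nu|\le(4/R)^L$ for $\nu\in\mathcal N$.

For $\|u-z\|_s<R$, consider the function of one complex variable
$$\psi(\zeta)=g\Big(z+\sum_{p\ge1}\zeta^p\Delta_p(u-z)\Big)=\sum_{m\ge0}\psi_m\zeta^m.$$
It is holomorphic and bounded by one on $|\zeta|<2^s$, so $|\psi_m|\le2^{-ms}$. Also $\psi(1)=g(u)$. Dropping the terms with $p>L$ changes $\psi$ by $O(|\zeta|^{L+1})$ near $0$. Therefore $\psi_m=\sum_{\langle\nu\rangle=m}t_\nu\prod_jc_j(u-z)^{\nu_j}$ for $m\le L$, and
$$\Big|g(u)-\sum_{\nu\in\mathcal N}t_\nu\prod_jc_j(u-z)^{\nu_j}\Big|\le\sum_{m>L}2^{-ms}.$$
Take $\beta_\nu=2^{-L^2}t_\nu$. Rounding adds an error of at most $N(4/R)^L2^{-L^2}\le C2^{-Ls}$. □

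**Lemma 4.4** *Let $v_1,\dots,v_m\in\mathbb Z^N$. Let $H^{(i)}$ be the hat matrix of $v_1,\dots,v_i$, and let $h_i=H^{(i)}_{ii}$. If $h_i<1$, put $w_{ij}=H^{(i)}_{ij}/(1-h_i)$ for $j<i$.*

(1) *If $h_i<1$, then $\sum_jw_{ij}v_j=v_i$ and $\sum_jw_{ij}^2=h_i/(1-h_i)$. If in addition $h_i$ is the largest diagonal entry of $H^{(i)}$, then $\max_j|w_{ij}|\le\sum_jw_{ij}^2$.*

(2) $\sum_ih_i\le N+N\log(1+\sum_i|v_i|^2)$.

(3) *For all $g\in\mathbb R^m$ and $\beta\in\mathbb R^N$,*
$$\sum_{i:h_i<1}(1-h_i)\Big(g_i-\sum_{j<i}w_{ij}g_j\Big)^2\le\sum_i(g_i-\beta'v_i)^2 .$$

*Proof* (1) The matrix $H=H^{(i)}$ is the orthogonal projection onto the column space of the matrix with rows $v_1',\dots,v_i'$. Hence $\sum_{j\le i}H_{ij}v_j=v_i$, $\sum_{j\le i}H_{ij}^2=h_i$ and $H_{ij}^2\le h_iH_{jj}$. These give the three assertions.

(2) Let $P_i$ be the product of the nonzero eigenvalues of $\sum_{j\le i}v_jv_j'$, with $P_0=1$. Let $d_i$ be the distance from $v_i$ to the span of its predecessors. If $d_i=0$, the matrix determinant lemma on this span gives $P_{i-1}=(1-h_i)P_i$. If $d_i>0$, a Schur complement gives $P_i=d_i^2P_{i-1}$.

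At most $N$ indices have $d_i>0$, and each has $h_i\le1$. The product of their $d_i^2$ is the Gram determinant of linearly independent integer vectors, so it is at least one. Thus
$$\sum_{d_i=0}h_i\le-\sum_{d_i=0}\log(1-h_i)\le\log P_m\le N\log\Big(1+\sum_i|v_i|^2\Big).$$

(3) For $h_i<1$, let
$$u_i=\sqrt{1-h_i}\,(-w_{i1},\dots,-w_{i,i-1},1,0,\dots,0)'\in\mathbb R^m.$$
By (1), $u_i$ is a unit vector orthogonal to every vector of the form $(\beta'v_j)_{j\le m}$. The first $i-1$ entries of $u_i$ agree with those of a vector of this form. Hence $u_i\perp u_k$ for $k<i$. Now apply Bessel's inequality to $(g_j-\beta'v_j)_j$. □

One coordinate of $\Phi$ is a nonzero constant. Lemma 4.4(1) therefore shows that, when $h<1$, the weights (2.1) satisfy
$$\sum_iW_i=1,\qquad \max_i|W_i|\le\sum_iW_i^2=\frac h{1-h},\qquad \sum_iW_i^2\ge\frac1n. \tag{4.2}$$

For a fixed window $S\in\mathcal S_n$ and $x\in S$, perform Steps 2 and 3 in $S$, and call the resulting leverage $h_S(x)$. For a measurable function $g$, put
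$$E_S(g;x)=\Big(\sum_iW_ig(X_i)-g(x)\Big)\mathbb I\{h_S(x)\le1/2\}.$$
Both quantities are defined as $0$ for $x\notin S$.

**Lemma 4.5** *Uniformly in $S\in\mathcal S_n$, we have $\int\mathbb Eh_S(x)\,d\mu(x)\le n^{b-1+o(1)}$. Moreover,*
$$\int\mathbb E\,E_S(g;x)^2d\mu(x)\le2\inf_\beta\sup_{u\in S}|g(u)-\beta'\Phi(u)|^2 .$$

*Proof* Draw $X_0$ from $\mu$, independently of the sample. Continue the deletion until no index is left, and number the points of $S$ in reverse order of deletion. The procedure is symmetric in the $n+1$ marked points. For each point, the leverage and weights in Lemma 4.4 are exactly those that Step 3 produces when this point is the target and the other $n$ points form the sample.

By exchangeability, each integral equals $(n+1)^{-1}$ times the expected sum of the corresponding quantities over the points in $S$. On $S$, the entries of $\Phi$ are bounded by $2^{L^2}C^L+1$. Lemma 4.4(2) thus bounds the first sum by $CN\log^2n\le n^{b+o(1)}$. Lemma 4.4(3) bounds the second by $2(n+1)\sup_S|g-\beta'\Phi|^2$. □

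**Lemma 4.6** *Assume* (A4) *and $b<1-2\kappa$. Outside a $\mu$-null set, every $x$ that satisfies* (A1) *and* (A3) *has, for all $\varepsilon>0$,*
$$\tau_n=o_P(n^{2\kappa+b-1+\varepsilon}),\qquad \sup_{y:\,\bar F(y|x)\le2\tau_n}|B_n(y)|=o_P(\tau_nn^{-bs+4\varepsilon}).$$

*Proof* It suffices to treat $n\in\mathbb N_*$, $x\in\mathcal F_s$ and a fixed rational $\varepsilon\in(0,1/4)$. Since $\sum_{n\in\mathbb N_*}n^{-\varepsilon/2}<\infty$, Tonelli's theorem and Markov's inequality show that, for statistics $T_n(x)\ge0$ and any real $p$,
$$\int\mathbb ET_n(x)\,d\mu(x)\le n^{p+o(1)}\quad\Longrightarrow\quad T_n(x)=o_P(n^{p+\varepsilon})\ \text{ for $\mu$-a.e. }x. \tag{4.3}$$
There are at most $\log^2n$ windows. Applying (4.3) to $\sum_Sh_S(x)$ gives $h=o_P(n^{b-1+\varepsilon})$. Together with (4.2), this proves the first claim. Since $\varepsilon$ is arbitrary, $h$ and $\tau_n$ tend to zero in probability.

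Let $x_0$ satisfy (A1) and (A3), with constants $y_0,R,M$ and endpoint $y^*$. By the Schwarz lemma,
$$\Big|\frac{\lambda(y|w)}{\lambda(y|x_0)}-1\Big|\le\frac{(M+1)\|w-x_0\|}R. \tag{4.4}$$
Choose $R_0\le\min(1,R/3)$ so that the right side is at most $\varepsilon$ on the ball $\|w-x_0\|<3R_0$. The change of variable $t(y)=\int_{y_0}^y\lambda(v|x_0)dv$ maps $[y_0,y^*)$ onto $[0,\infty)$. For $t=t(y)$, put
$$g_t(w)=\frac{\lambda(y|w)}{\lambda(y|x_0)}\exp\Big\{-\Lambda_0(w)-\int_{y_0}^y\lambda(v|w)dv\Big\}.$$
On that ball, $g_t$ is holomorphic and $|g_t|\le2e^Me^{-(1-\varepsilon)t}$. For real $u$ in the ball, (4.4) shows that the endpoint is $y^*$, that it carries no atom, and that
$$\bar F(y|u)=\int_{t(y)}^\infty g_t(u)dt\ \ge\ e^{-M-(1+\varepsilon)t(y)}. \tag{4.5}$$

Define
$$T_n(x)=\sum_S\int_0^\infty e^{(1-2\varepsilon)t}|E_S(g_t;x)|\,dt,$$
where the sum runs over the windows of radius less than $R_0$ whose centre satisfies $\|z-x_0\|<2R_0$. Lemmas 4.3 and 4.5 give
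$$\int\mathbb ET_n(x)\,d\mu(x)\le C2^{-Ls}\log^2n\int_0^\infty e^{-\varepsilon t}dt.$$
By (4.3), $T_n(x)=o_P(n^{-bs+\varepsilon})$ for almost every $x$.

Now let $\|x-x_0\|<R_0$. For large $n$, the window of $x$ occurs in the sum. Suppose that $h\le1/2$ and $2\tau_n<e^{-M}$, which has probability tending to one. Let $\bar F(y|x)\le2\tau_n$. Then $y>y_0$. If $y\ge y^*$, then $B_n(y)=0$. Otherwise, (4.5) gives
$$|B_n(y)|\le e^{-(1-2\varepsilon)t(y)}T_n(x)\le C\tau_n^{(1-2\varepsilon)/(1+\varepsilon)}T_n(x)\le C\tau_nn^{3\varepsilon}T_n(x),$$
where the last step uses $1/n\le\tau_n\le1$.

This proves the second claim for almost every $x$ in a ball around $x_0$. As $\mathcal F$ is separable, countably many such balls cover the set on which (A1) and (A3) hold. □

### 4.1 Proof of Theorem 2.1

By passing to subsequences, we may assume that the assumed limits hold almost surely, for all integers $T$. We then condition on the covariates and the auxiliary variables.

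(i) Put
$$Z_n(y)=\frac1{\tau_n\delta_n}\sum_iW_i\big(\mathbb I\{Y_i>y\}-\bar F(y|X_i)\big).$$
By (W1), the summands tend to zero uniformly. By (W1) and (W2), $\operatorname{cov}(Z_n(y_k),Z_n(y_{k'}))\to\min(l_k,l_{k'})$. Lindeberg's theorem shows that $(Z_n(y_k))_k$ is asymptotically normal with this covariance. Lemma 4.2 and (W2) give
$$M_n:=\sup_{y\ge y_1}|Z_n(y)|=O_P(1),\qquad \sup_{y\in I_k(T)}|Z_n(y)-Z_n(y_k)|=o_P(1).$$

Since $a(l_k\tau_n|x)\sim l_k^{-\gamma}a_n$, Lemma 4.1 and (W2) yield, uniformly in $|v|\le T$,
$$\frac{\hat{\bar F}_n(y_k+v\delta_na_n|x)-l_k\tau_n}{\tau_n\delta_n}=Z_n(y_k)-l_k^{1+\gamma}v+o_P(1). \tag{4.6}$$
We also have
$$\sup_{v\ge T}\frac{\hat{\bar F}_n(y_k+v\delta_na_n|x)-l_k\tau_n}{\tau_n\delta_n}\le M_n-l_k^{1+\gamma}T+o_P(1). \tag{4.7}$$
For nonnegative weights, (4.7) follows from (4.6) and the monotonicity of $\hat{\bar F}_n$. Otherwise it follows from (W3), Lemma 4.1 and the monotonicity of $\bar F(\cdot|x)$.

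Let $v_n=l_k^{-1-\gamma}Z_n(y_k)$ and $\eta>0$. Take $T$ large and then $n$ large. With probability arbitrarily close to one, the left side of (4.6) is positive at $v=v_n-\eta$ and negative for all $v\ge v_n+\eta$. Hence
$$\frac{\hat q_k-y_k}{\delta_na_n}=l_k^{-1-\gamma}Z_n(y_k)+o_P(1),$$
which gives the limit $N(0,C_\gamma)$.

The sum $\sum_iW_i^2\mathbb I\{Y_i>y\}$ is monotone in $y$. At each end of $I_1(T)$, its mean is $(1+o(1))(\tau_n\delta_n)^2$ and its variance is at most $G_n(y)\max_iW_i^2=o((\tau_n\delta_n)^4)$. Since $(\hat q_1-y_1)/(\delta_na_n)$ is tight, $\hat\delta_n/\delta_n\xrightarrow{p}1$.

(ii) By affine equivariance,
$$\Big(\hat\gamma_n,\frac{\hat a_n}{a_n},\frac{\hat q_1-y_1}{a_n}\Big)=\Psi\Big(\Big(\frac{\hat q_k-y_1}{a_n}\Big)_k\Big).$$
By (i) and the condition on $d$, the argument of $\Psi$ equals $Q_\gamma+\delta_n\xi_n$ with $\xi_n\xrightarrow{d}N(0,C_\gamma)$. The delta method gives (2.2).

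(iii) Put $t_n=\tau_n/\varphi_n$. The error $\hat q_n^P(\varphi_n|x)-q(\varphi_n|x)$ equals
$$\hat a_n\{U_{\hat\gamma_n}(t_n)-U_\gamma(t_n)\}+(\hat a_n-a_n)U_\gamma(t_n)+(\hat q_1-y_1)-a_nd(1/t_n,\tau_n|x).$$
For $z$ between $\gamma$ and $\hat\gamma_n$,
$$|\log(U'_z(t_n)/U'_\gamma(t_n))|\le|\hat\gamma_n-\gamma|\log t_n=o_P(1).$$
So the first term is $a_nU'_\gamma(t_n)(\hat\gamma_n-\gamma)(1+o_P(1))$. As $t\to\infty$, we have $U_\gamma(t)/U'_\gamma(t)\to-(\gamma\wedge0)$ and $1/U'_\gamma(t)\to(\gamma\wedge0)^2$. Thus (2.3) follows from (2.2). The same bound with $z=\hat\gamma_n$, together with (i) and (ii), justifies the estimated denominator. □

### 4.2 Proofs of Theorem 2.2 and Corollary 2.3

Take $x\in\mathcal F_s$ outside the null set of Lemma 4.6. Then $\tau_n\xrightarrow{p}0$, and (4.2) gives $\tau_n\ge n^{2\kappa-1}$ with probability tending to one.

(i) The window shrinks to $x$. By (4.4) with $x_0=x$, we have $\lambda(y|u)/\lambda(y|x)\to1$ uniformly in $y$ and in the points $u$ of the window. Hence, uniformly over the window and over $y_0\le y<y^*$,
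$$\bar F(y_1|u)=\tau_n^{1+o_P(1)},\qquad \frac{\bar F(y|u)}{\bar F(y_1|u)}=\Big(\frac{\bar F(y|x)}{\tau_n}\Big)^{1+o(1)}. \tag{4.8}$$
The first relation and (2.1) give
$$\delta_n^2=\tau_n^{-1+o_P(1)}\sum_iW_i^2=n^{-2\kappa+o_P(1)}.$$
By (4.2), $\max_i|W_i|/(\tau_n\delta_n)\le n^{-\kappa+o_P(1)}$. So (W1) holds.

By Lemma 4.1, $\bar F(y|x)/\tau_n\xrightarrow{p}l_k$ uniformly on $I_k(T)$. The second relation in (4.8) then gives the condition on $G_n$ in (W2). Choose $\varepsilon>0$ with $bs-4\varepsilon>\kappa$. Lemma 4.6 gives the conditions on $B_n$ in (W2) and (W3). Theorem 2.1(i) now applies.

(ii) By (A2), $a(w\tau|x)/a(\tau|x)=w^{-\gamma}(1+O(\tau^\rho))$ uniformly in $0<w\le1$. By (4.1), for small $\tau$,
$$|d(t,\tau|x)|\le C\tau^\rho U_\gamma(1/t),\qquad0<t\le1.$$
Since $\rho(1-2\kappa-b)>\kappa$, Lemma 4.6 gives $\tau_n^\rho=o_P(\delta_n)$. The ratio $U_\gamma/U'_\gamma$ is bounded at infinity, so both conditions on $d$ in Theorem 2.1 hold. Finally, with probability tending to one,
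$$\tau_n/\varphi_n\ge cn^{2\kappa},\qquad \delta_n\log(\tau_n/\varphi_n)\le n^{\kappa'-\kappa+o_P(1)}.$$
Parts (ii) and (iii) of Theorem 2.1 therefore apply. The inequality $\kappa/s<1-2\kappa-\kappa/\rho$ is equivalent to $\kappa<\kappa_*(s,\rho)$, which completes the proof of Theorem 2.2.

The first two claims of Corollary 2.3 follow at once. For $\gamma\ge0$ and $t\ge1$, we have $U'_\gamma(t)\le t^\gamma\log^2t$. With $\varphi_n=n^{-p}$, (A2) and (2.3) thus give
$$\hat q_n^P(\varphi_n|x)-q(\varphi_n|x)=a(\varphi_n|x)\,O_P(\delta_n\log^2n).$$
Lemma 4.1 proves the last claim. □

### 4.3 Proof of Theorem 2.4

*Step 1: a family of laws.* Fix an integer $m\ge1$ and $0<\varepsilon<\min(1/2,\rho)$, to be chosen in Step 3. For $D\in\{2,4,8,\dots\}$, put
$$\xi_D(u)=\bigotimes_{p=1}^m\Big(\frac{c_{pD+i}(u)}{\sigma_{pD+i}}\Big)_{i=1}^D\in\mathbb R^{D^m},\qquad \eta_D=D^{-(m+1)/2-ms_0},\qquad v_D=\frac{ms_0\log D}{(1+\varepsilon)\rho}.$$
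The matrix $\mathbb E\xi_D(X)\xi_D(X)'$ is the identity. By the Borel–Cantelli lemma, $\mu$-almost every $x$ satisfies
$$|\xi_D(x)|\sim D^{m/2},\qquad c_j(x)=O(j^{-s_0}\sqrt{\log j}). \tag{4.9}$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\theta=(\theta_D)_D$ with $\theta_D\in\mathbb R^{D^m}$, set $f_D(u)=\eta_D\theta_D'\xi_D(u)$ and
$$\lambda_\theta(v|u)=1+\varepsilon\sum_DD^{-1}\sin(f_D(u))\,\chi(v-v_D)\in[1-\varepsilon,1+\varepsilon].$$
Given $X=u$, let $V\ge0$ have hazard rate $\lambda_\theta(\cdot|u)$, and put $Y=U_{\gamma_0}(e^V)$. Let $\pi$ be the prior under which all entries of $\theta$ are independent standard normal variables.

*Step 2: admissibility.* The multilinear form with coefficients $\theta_D$ has law $N(0,D^m)$ at each of the $2^{mD}$ tuples of sign vectors. Its largest absolute value over these tuples therefore exceeds $2\sqrt m\,D^{(m+1)/2}$ with probability at most $2^{mD+1}e^{-2mD}$. By the Borel–Cantelli lemma and multilinearity, for $\pi$-almost every $\theta$,
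$$|f_D(w)|\le C_\theta\sup_{j>D}|c_j(w)|^m\qquad\text{for all $D$ and all }w\in\mathcal F_{\mathbb C}. \tag{4.10}$$
So $\lambda_\theta(v|\cdot)$ is entire and bounded on bounded sets, uniformly in $v$. The hazard rate of $Y$ at $U_{\gamma_0}(e^v)$ is $e^{-\gamma_0v}\lambda_\theta(v|u)$. Hence (A3) holds everywhere.

If $x$ satisfies (4.9), then (4.10) gives $D^{-1}|f_D(x)|\le CD^{-ms_0}=Ce^{-(1+\varepsilon)\rho v_D}$. Summing a geometric series,
$$\lambda_\theta(v|x)=\lambda_\infty+O(e^{-(1+\varepsilon)\rho v}),\qquad \lambda_\infty=\lambda_\theta(\infty|x).$$
Let $t=\mathbb P(V>v|X=x)$. Since $t\ge e^{-(1+\varepsilon)v}$, we obtain $\log(1/t)=\lambda_\infty v+\text{const}+O(t^\rho)$. Therefore
$$a(t|x)=\frac{e^{\gamma_0v}}{\lambda_\theta(v|x)}=c\,t^{-\gamma_0/\lambda_\infty}(1+O(t^\rho)).$$
Thus $\pi$-almost every $\theta$ gives an admissible law, with $\gamma(x)=\gamma_0/\lambda_\infty$.

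*Step 3: close alternatives.* Put $n_D=\lfloor\eta_D^{-2}e^{(1-\varepsilon)v_D}\rfloor$ and $\zeta_D=D^{-ms_0-3/2}$. Then
$$\frac{\log(1/\zeta_D)}{\log n_D}\to\frac{ms_0+3/2}{m+1+2ms_0+ms_0(1-\varepsilon)/((1+\varepsilon)\rho)}.$$
This limit tends to $\kappa_*(s_0,\rho)$ as $m\to\infty$ and $\varepsilon\to0$. Fix $\kappa_1\in(\kappa_*(s_0,\rho),\kappa)$, and choose $m$ and $\varepsilon$ so that $n_D^{-\kappa_1}=o(\zeta_D)$.

Fix $x$ satisfying (4.9) and a large $D$. For $0\le t\le1$, let $\theta^t$ be $\theta$ with $\theta_D$ replaced by $\theta_D+te$, where $e=\xi_D(x)/|\xi_D(x)|$. Then
$$|\lambda_{\theta^t}(v|u)-\lambda_\theta(v|u)|\le t\eta_D|e'\xi_D(u)|\,\mathbb I\{v>v_D\}.$$
For hazard rates $\lambda,\tilde\lambda$ with values in $[1-\varepsilon,1+\varepsilon]$, the Kullback–Leibler divergence is
$$\int_0^\infty\Big(\lambda\log\frac\lambda{\tilde\lambda}-\lambda+\tilde\lambda\Big)e^{-\int_0^v\lambda}dv\le2\int_0^\infty(\lambda-\tilde\lambda)^2e^{-(1-\varepsilon)v}dv .$$
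For samples of size $n_D$, the divergence between $\mathbb P_\theta$ and $\mathbb P_{\theta^t}$ is therefore at most $4t^2$. By Pinsker's inequality, their total variation distance is at most $2t$. Likewise, under $\pi$, the laws of $\theta$ and $\theta^t$ are within total variation distance $t$.

*Step 4: separation.* Let $A_D=\{\theta:|f_D(x)|\le1/2\}$. Since $\eta_D|\xi_D(x)|\sim D^{-ms_0-1/2}$, we have $\pi(A_D)\to1$. Passing from $\theta$ to $\theta^t$ adds $t\eta_D|\xi_D(x)|$ to $f_D(x)$. As $\cos\ge1/2$ on $[-1,1]$, for large $D$, $\theta\in A_D$ and $0\le t<t'\le1$,
$$\lambda_{\theta^{t'}}(v|x)-\lambda_{\theta^t}(v|x)\ge c(t'-t)\zeta_D\,\chi(v-v_D). \tag{4.11}$$

In case (i), let $g(\theta)=\gamma(x)$ and $\tilde g=\tilde\gamma_{n_D}(x)$.

In case (ii), define $g(\theta)$ by $\int_0^{g(\theta)}\lambda_\theta(v|x)dv=\log(1/\varphi_{n_D})$. Let $\tilde g\in[0,\infty]$ be $\tilde q_{n_D}(x)$ expressed on the scale of $V$, after truncation to the range of $Y$. Then
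$$|\tilde g-g(\theta)|\le2\,\big|\log\big(\bar F(\tilde q_{n_D}(x)|x)/\varphi_{n_D}\big)\big|. \tag{4.12}$$
Because $\varepsilon<\rho$, we also have $g(\theta)\ge(\log n_D)/(1+\varepsilon)\ge v_D+2$ for large $D$ and all $\theta$.

Let $v\to\infty$ in (4.11) in case (i), and integrate (4.11) over $[0,g(\theta^t)]$ in case (ii). In both cases,
$$|g(\theta^{t'})-g(\theta^t)|\ge c(t'-t)\zeta_D,\qquad\theta\in A_D. \tag{4.13}$$

*Step 5: conclusion.* Put
$$p_D(\theta,x)=\mathbb P_\theta\big(|\tilde g-g(\theta)|\le n_D^{-\kappa_1}\big),\qquad \bar p_D(x)=\int p_D(\theta,x)\,d\pi(\theta).$$
Fix an integer $J$, and let $t_i=i/J^2$ for $1\le i\le J$. The two total variation bounds of Step 3 give
$$\int\mathbb P_\theta\big(|\tilde g-g(\theta^{t_i})|\le n_D^{-\kappa_1}\big)d\pi(\theta)\ge\bar p_D(x)-\frac3J .$$
By (4.13), these $J$ events are disjoint for $\theta\in A_D$ and large $D$. Summing over $i$ gives $J\bar p_D(x)-3\le1+J\pi(A_D^c)$. Since $J$ is arbitrary, $\bar p_D(x)\to0$.

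By dominated convergence, $p_D\to0$ in $L^1(\pi\otimes\mu)$, and hence almost everywhere along a subsequence. By Fubini's theorem, there is an admissible $\theta$ for which $p_D(\theta,x)\to0$ along this subsequence for $\mu$-almost every $x$. Since $\kappa_1<\kappa$, this proves (i). Together with (4.12), it proves (ii). □

## References

[1] Brown, R. L., Durbin, J., Evans, J. M.: Techniques for testing the constancy of regression relationships over time. *J. R. Stat. Soc. Ser. B*, **37**, 149–192 (1975)

[2] Chaouch, M., Bouchentouf, A. A.: Conditional extreme market risk forecasting from intraday return curves. arXiv:2611.38974 (2026)

[3] Cohen, A., DeVore, R.: Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*, **36**, 1–12 (2016)

[4] Daouia, A., Gardes, L., Girard, S.: On kernel smoothing for extremal quantile regression. *Bernoulli*, **19**, 2557–2589 (2013)

[5] De Haan, L., Ferreira, A.: Extreme Value Theory: An Introduction, Springer, New York, 2006

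[6] Dunagan, J., Vempala, S.: Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.*, **68**, 335–373 (2004)

[7] Forster, J., Warmuth, M. K.: Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, **64**, 76–102 (2002)

[8] Gardes, L., Girard, S.: Functional kernel estimators of large conditional quantiles. *Electron. J. Stat.*, **6**, 1715–1744 (2012)

[9] Gardes, L., Girard, S., Lekina, A.: Functional nonparametric estimation of conditional extreme quantiles. *J. Multivariate Anal.*, **101**, 419–433 (2010)

[10] Gardes, L., Guillou, A., Roman, C.: Estimation of extreme conditional quantiles under a general tail-first-order condition. *Ann. Inst. Statist. Math.*, **72**, 915–943 (2020)

[11] Gardes, L., Stupfler, G.: An integrated functional Weissman estimator for conditional extreme quantiles. *REVSTAT*, **17**, 109–144 (2019)

[12] Hall, P., Welsh, A. H.: Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079–1084 (1984)

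[13] He, F. Y., Cheng, Y. B., Tong, T. J.: Nonparametric estimation of extreme conditional quantiles with functional covariate. *Acta Math. Sin. (Engl. Ser.)*, doi:10.1007/s10114-018-7095-9 (2018)

[14] Hoang, L. D., Wang, S., Zech, J.: Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295 (2026)

[15] Jirak, M., Kneip, A., Meister, A., Pahl, M.: Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819 (2025)

[16] Kahane, J.-P.: Some Random Series of Functions, 2nd ed., Cambridge University Press, Cambridge, 1985

[17] Lai, T. L., Wei, C. Z.: Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, **10**, 154–166 (1982)

[18] Liu, Y.: Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555 (2026)

[19] Mas, A.: Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, **6**, 1745–1778 (2012)

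[20] Reinhardt, N., Wang, S., Zech, J.: Statistical learning theory for neural operators. arXiv:2412.17582 (2024)
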